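# DOES OFFLINE RL IN CONTINUOUS CONTROL NEED CONTROLLABILITY? OPTIMAL REGRET FROM STABILIZABLE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamics model can fit an offline dataset well and still predict the return of a good policy very badly. For open-loop unstable systems, the existing remedy combines noise-injected data with a controllability assumption. Its regret bound is quadratic in the horizon $H$ and exponential in the number of steps needed for controllability. We remove this assumption. Our only change to the pessimistic algorithm is to discard models that cannot be stabilized by feedback. Suppose the models have root-mean-square error $\epsilon$ on clean and noise-injected expert rollouts, and the noise is small with variance $\lambda$ per coordinate. Then the regret is

$$O\left(H\epsilon+\frac{H^2\epsilon^2}{\lambda\log(1/\lambda)}\right),$$

with dimension-free constants. We prove a matching lower bound, including the logarithm, for learners that know the dynamics and the data distribution to accuracy $\epsilon$. It holds even under the controllability assumption. For open-loop stable systems, we improve the guarantee for action chunking from $H^2\epsilon$ to the optimal $H\epsilon$.

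## 1 INTRODUCTION

Offline reinforcement learning (RL) aims to extract good behavior from logged data without running the system again. In continuous control, a small prediction error moves a simulated trajectory away from the data, where the next error may be larger. Repeated over a long horizon, this can make an accurate model useless for choosing a policy.

Anonymous (2027), henceforth A27, analyze this effect for pessimistic model-based RL. Their main result for unstable systems, Theorem 4.12, shows that data from a noise-injected expert prevents it. That result assumes *restricted controllability*: action noise must excite every state direction in which the Jacobians of the candidate models can disagree. An unactuated coordinate with uncertain dynamics already violates this condition, and A27 show that their algorithm can then fail on every dataset. This leaves a question:

> *Is controllability needed to learn from exploratory offline data, and what is the best regret that such data can guarantee?*

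**Stabilizability is already known.** The standing assumptions of A27 say that the expert stabilizes the true system. The learner does not know the expert, but it knows that a stabilizing feedback exists. It can therefore discard every model that has none.

**Stabilizable models need accuracy only where actions can reach.** If a model has a stabilizing feedback, that feedback can steer the true system along a rollout of the model. The tracking error then depends only on model errors along a trajectory of the *true* system. Action noise probes such trajectories whether or not the system is controllable.

For linear systems and noiseless data, Shakouri et al. (2025) showed that prior knowledge of stabilizability weakens the data requirements for stabilization. We use this principle to obtain sharp regret bounds for nonlinear systems from mean-square model error. Appendix A discusses other antecedents.

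### 1.1 Contributions

In this summary, $\epsilon$ bounds the model error on both clean and noise-injected expert rollouts. The parameters $\ell$ and $c_\ell$ are the delay and strength of restricted controllability.

| | A27 | This paper |
|---|---|---|
| Controllability | required | not required |
| Regret, general systems | $H\ell^2C_{\rm sys}^\ell\epsilon+(H-\ell)^2\big(1+(c_\ell\lambda)^{-1/2}\big)\epsilon$ | $H\epsilon+H^2\epsilon^2/(\lambda\log(1/\lambda))$ |
| Admissible noise radius | $\lesssim\min\{1,\sqrt{c_\ell/d_u}\}$ | $\lesssim1$ |
| Regret, open-loop stable systems | $H^2\epsilon$ | $H\epsilon$ |
| Matching lower bound | none | in both regimes |

- **Theorem 4.2** is our main result. It removes controllability and the exponential factor $C_{\rm sys}^\ell$, and makes the first-order term linear in $H$.
- **Theorem 4.1** gives the improved bound for action chunking.
- **Theorem 4.5** shows that both rates are optimal, even among randomized, history-dependent policies.

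## 2 Preliminaries

States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_u}$. The true system evolves as $s_{h+1}=f^\star(s_h,a_h)$, with $s_1\sim d_1$. The distribution $d_1$ and the reward $\mathrm R(s,a)\in[0,1]$ are known. Let $Q^{\pi,f}$ be the expected $H$-step return of policy $\pi$ under dynamics $f$. For an expert $\pi^\star$, write

$$J(\pi)=Q^{\pi,f^\star},\qquad \mathrm{Reg}(\pi)=J(\pi^\star)-J(\pi).$$

Vector norms are Euclidean, matrix norms are operator norms, and $\|g\|_\nu^2=\mathbb E_\nu\|g\|^2$.

**Offline RL setting.** The data has state-action distributions $\mu_1,\dots,\mu_H$. As in A27, the learner has a class $\Pi$ of deterministic Markov policies, a model class $\mathcal F$, and the set of models that fit the data,

$$\mathcal F(\epsilon)=\{f\in\mathcal F:\|f-f^\star\|_{\mu_h}\le\epsilon\text{ for all }h\le H\}.$$

**Pessimism.** Suppose $f^\star\in\mathcal G\subseteq\mathcal F$ and $\pi^\star\in\Pi$. Let $\hat\pi$ maximize $\inf_{f\in\mathcal G}Q^{\pi,f}$ over $\Pi$. Then $J(\hat\pi)\ge\inf_{\mathcal G}Q^{\hat\pi,f}\ge\inf_{\mathcal G}Q^{\pi^\star,f}$, so

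$$\mathrm{Reg}(\hat\pi)\le\sup_{f\in\mathcal G}\big(J(\pi^\star)-Q^{\pi^\star,f}\big).\tag{1}$$

We assume maximizers exist. An approximate maximizer adds its tolerance to the bound.

### 2.1 Dynamical Stability

**Definition 2.1.** Let $C\ge1$ and $\rho\in(0,1)$. A pair $(\pi,f)$ is $(C,\rho)$-*exponentially incrementally input-to-state stable* (EISS) if any two trajectories of $s_{h+1}=f(s_h,\pi(s_h)+u_h)$ satisfy

$$\|s_h-s_h'\|\le C\rho^{h-1}\|s_1-s_1'\|+C\sum_{k<h}\rho^{h-1-k}\|u_k-u_k'\|.$$

We call $f$ *open-loop* EISS if this holds for $\pi\equiv0$.

**Assumption 2.2.** For some $L,M\ge1$, every $f\in\mathcal F$ and $\pi\in\Pi$ is $L$-Lipschitz with an $M$-Lipschitz Jacobian, and $\mathrm R$ is $L$-Lipschitz. Moreover, $f^\star\in\mathcal F$, $\pi^\star\in\Pi$, and $(\pi^\star,f^\star)$ is $(C,\rho)$-EISS.

These conditions are all contained in Assumption B.2 of A27. Throughout, $S=C/(1-\rho)$, and $K,K_0,K_1,K_2,\sigma_0$ denote positive constants that depend only on $(L,M,C,\rho)$.

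### 2.2 Coverage and the Existing Guarantee

Let $\mathbb P_h^\star$ be the law of the expert's state-action pair $(s_h^\star,a_h^\star)$ under $f^\star$. Let $\tilde\nu_h$ be the corresponding law when $a_h=\pi^\star(s_h)+\sigma z_h$, where the $z_h$ are independent and uniform on the unit ball. Each noise coordinate has variance

$$\lambda=\frac{\sigma^2}{d_u+2}.$$

The data enters our upper bounds through two numbers:

$$\alpha=\sup_{f\in\mathcal F(\epsilon)}\max_h\|f-f^\star\|_{\mathbb P_h^\star},\qquad \beta=\sup_{f\in\mathcal F(\epsilon)}\max_h\|f-f^\star\|_{\tilde\nu_h}.$$

To bound them, we use a version of the interpolating distributions in Lemma C.17 of A27.

**Definition 2.3.** The data *$(\mathcal C,W)$-covers* a sequence $(\xi_h)$ if there are probability measures $\nu_h\le\mathcal C\mu_h$ with Wasserstein distance $W_2(\xi_h,\nu_h)\le W$ for every $h$.

Since $f-f^\star$ is $2L$-Lipschitz, Minkowski's inequality then gives

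$$\|f-f^\star\|_{\xi_h}\le\sqrt{\mathcal C}\,\epsilon+2LW\qquad\text{for all }f\in\mathcal F(\epsilon).\tag{2}$$

A fraction $1-1/\mathcal C$ of the data may be arbitrary.

Restricted controllability (A27, Assumption 4.9) concerns the linearized closed loop along each expert trajectory. After step $\ell$, its action controllability Gramian must dominate $c_\ell$ times its state Gramian, on the directions in which the models' closed-loop Jacobians can differ. Under this assumption and for small $\sigma$, Lemma F.8 of A27 and (1) give

$$\mathrm{Reg}(\hat\pi)\lesssim H\ell^2C_{\rm sys}^\ell\,\alpha+(H-\ell)^2\Big(\alpha+\frac{\beta}{\sqrt{c_\ell\lambda}}\Big),\tag{3}$$

where $C_{\rm sys}\ge1$ bounds the closed-loop Lipschitz constants. Their Theorem F.9, the formal version of Theorem 4.12, follows by bounding $\alpha$ and $\beta$. We compare against (3), which is the stronger statement.

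## 3 STABILIZABILITY IN PLACE OF CONTROLLABILITY

**Definition 3.1.** A model $f$ is *stabilizable* if there is an $L$-Lipschitz map $\kappa:\mathbb R^{d_x}\to\mathbb R^{d_u}$ such that $(\kappa,f)$ is $(C,\rho)$-EISS.

The feedback $\kappa$ may depend on $f$. It need not belong to $\Pi$, resemble the expert, or earn any reward. The true dynamics is stabilizable, with $\kappa=\pi^\star$.

Two examples show how this property complements exploration. The first is adapted from Setting D.1 of A27. Let $f^\star(s,a)=(a,0)$ and $f(s,a)=(a,\vartheta s^{(2)}+\epsilon)$, with $s_1=0$. No data can determine $\vartheta$, and restricted controllability fails if the class contains any $\vartheta\ne0$. However, errors grow exponentially only when $|\vartheta|>1$, and those models are not stabilizable.

For the second example, let $f^\star(s,a)=a+2s$, $f(s,a)=a-2s$, and $\pi^\star(s)=-2s$. Both models are stabilizable, but the expert destabilizes $f$. Here action noise exposes the wrong model.

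### 3.1 A Decomposition Along True Trajectories

Fix $s_1$ and $f$. For a sequence $u=(u_1,\dots,u_H)$, let $(s_h(u),a_h(u))$ be the trajectory of the **true** system under $a_h=\pi^\star(s_h)+u_h$. Define the residual

$$\phi_h(u)=(f-f^\star)\big(s_h(u),a_h(u)\big).$$

It depends only on $u_1,\dots,u_h$. Let $D\in[0,H]$ be the absolute difference between the cumulative rewards of $\pi^\star$ under $f$ and under $f^\star$, both starting from $s_1$.

**Lemma 3.2 (Shadowing).** *If $f$ is stabilizable, there is a sequence $u$ for which $w_h=\|\phi_h(u)\|$ satisfies*

$$\|u_h\|\le2LC\sum_{k<h}\rho^{h-1-k}w_k\quad\text{for all }h,\qquad D\le K_2\sum_{h=1}^Hw_h.\tag{4}$$

*Proof.* Let $\kappa$ stabilize $f$, and let $(\hat s_h,\hat a_h)$ be the rollout of $\pi^\star$ under $f$. Run the true system from $s_1$ with actions

$$a_h=\hat a_h+\kappa(s_h)-\kappa(\hat s_h),$$

and set $u_h=a_h-\pi^\star(s_h)$. Then $(s_h,a_h)=(s_h(u),a_h(u))$. With $v_h=\hat a_h-\kappa(\hat s_h)$, we have

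$$\hat s_{h+1}=f(\hat s_h,\kappa(\hat s_h)+v_h),\qquad s_{h+1}=f(s_h,\kappa(s_h)+v_h)-\phi_h(u).$$

These are trajectories of the same EISS system with the same inputs, one of them subject to additive disturbances. Lemma B.1 gives

$$\|s_h-\hat s_h\|\le C\sum_{k<h}\rho^{h-1-k}w_k.$$

Also $u_h=\pi^\star(\hat s_h)-\pi^\star(s_h)+\kappa(s_h)-\kappa(\hat s_h)$, so $\|u_h\|\le2L\|s_h-\hat s_h\|$. This proves the first inequality.

EISS of $(\pi^\star,f^\star)$ gives $\sum_h\|s_h-s_h^\star\|\le S\sum_h\|u_h\|$. Hence

$$\sum_h\|\hat s_h-s_h^\star\|\le S(1+2LS)\sum_hw_h.$$

The second inequality follows because $s\mapsto\mathrm R(s,\pi^\star(s))$ is $L(1+L)$-Lipschitz. □

> **Key Takeaways**
> - A stabilizable model's evaluation error is controlled by its residuals on true trajectories.
> - To close the recursion (4), we need $\phi_h$ to be insensitive to the *inputs* $u$. Action noise excites every input direction.

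## 4 Main Results

### 4.1 Algorithm: Pessimism over Stabilizable Models

We study

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{f\in\mathcal F_{\rm st}(\epsilon)}Q^{\pi,f},\qquad \mathcal F_{\rm st}(\epsilon)=\{f\in\mathcal F(\epsilon):f\text{ is stabilizable}\}.\tag{5}$$

The restriction places no new assumption on the instance, since $f^\star\in\mathcal F_{\rm st}(\epsilon)$. It can only decrease the right side of (1), so (3) continues to hold whenever its hypotheses do. The algorithm uses upper bounds on $L,C,\rho$, and does not use $\sigma$ or the coverage parameters.

### 4.2 Open-Loop Stable Systems: Action Chunking

The *chunked expert* with chunk length $m$ observes the state at times $1,1+m,1+2m,\dots$. After each observation, it plays the $m$ actions that $\pi^\star$ would play from that state under $f^\star$. On the true system it reproduces the expert's trajectory.

**Theorem 4.1.** *Suppose Assumption 2.2 holds, every $f\in\mathcal F$ is open-loop $(C,\rho)$-EISS, and $C\rho^m+LC^2m\rho^{m-1}\le1/2$. Run (5) over any policy class containing the chunked expert. Then*

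$$\mathrm{Reg}(\hat\pi)\le KH\alpha,$$

*where $K$ depends only on $L,C,\rho$.*

Here every model is stabilizable with $\kappa=0$, so (5) is the algorithm of A27. Their Theorem 4.5 gives $O(H^2\alpha)$, also for chunk lengths above a system-dependent constant. Our proof, in Appendix C, does not use smoothness.

### 4.3 General Systems: Regret without Controllability

**Theorem 4.2 (Main theorem).** *There are $K>0$ and $\sigma_0\in(0,1)$, depending only on $(L,M,C,\rho)$, with the following property. Under Assumption 2.2, for any data distributions and every $\sigma\in(0,\sigma_0]$, the policy (5) satisfies*

$$\mathrm{Reg}(\hat\pi)\le K\Big(H\alpha+\frac{H^2\beta^2}{\lambda}\Big)\tag{6}$$

*and*

$$\mathrm{Reg}(\hat\pi)\le K\Big(H\alpha+\frac{H^2(\alpha^2+\beta^2)}{\lambda\log(1/\lambda)}\Big).\tag{7}$$

*The same bounds hold for $|J(\pi^\star)-Q^{\pi^\star,f}|$, for every $f\in\mathcal F_{\rm st}(\epsilon)$. Moreover, $\alpha\le\beta+K\sigma^2$.*

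The proof is in Appendix D. Since regret is at most $H$ and $\min\{H,H^2x^2\}\le H^{3/2}x$, bound (6) implies

$$\mathrm{Reg}(\hat\pi)\lesssim H\alpha+H^{3/2}\beta/\sqrt\lambda.\tag{8}$$

Compared with (3), the parameters $\ell$ and $c_\ell$ have disappeared and both $H^2$ terms have smaller exponents. Substituting (2) into Theorem 4.2 gives bounds in terms of the data.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\bar\epsilon=\sqrt{\mathcal C}\epsilon+2LW$.*

*(a) If the data $(\mathcal C,W)$-covers both $(\mathbb P_h^\star)$ and $(\tilde\nu_h)$, then*

$$\mathrm{Reg}(\hat\pi)\le K\Big(H\bar\epsilon+\frac{H^2\bar\epsilon^2}{\lambda\log(1/\lambda)}\Big).$$

*(b) If it $(\mathcal C,W)$-covers only $(\tilde\nu_h)$, then $\mathrm{Reg}(\hat\pi)\le K(H\bar\epsilon+H\sigma^2+H^2\bar\epsilon^2/\lambda)$.*

**Remark 4.4 (Unknown stability constants).** The learner need not know $(C,\rho)$ if it knows $L,M,\sigma$ and upper bounds on $\alpha,\beta$. For integers $n\ge2$, let $b(n)$ be the resulting bound (6) for $(C,\rho)=(n,1-1/n)$, or $H$ if $\sigma$ exceeds the corresponding $\sigma_0$. Replace $b$ by its running maximum. Let $n(f)$ be the least $n$ for which $f$ is stabilizable, and discard models with no such $n$. Choose $\hat\pi$ to maximize

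$$\inf_{f\in\mathcal F(\epsilon)}\{Q^{\pi,f}+b(n(f))\}.$$

Suppose the expert is $(n^\star,1-1/n^\star)$-EISS. Theorem 4.2, applied with $n=\max\{n^\star,n(f)\}$, shows that the objective at $\pi^\star$ is at least $J(\pi^\star)-b(n^\star)$. Taking $f=f^\star$ shows that the objective at $\hat\pi$ is at most $J(\hat\pi)+b(n^\star)$. Hence $\mathrm{Reg}(\hat\pi)\le2b(n^\star)$.

### 4.4 A Matching Lower Bound

**Theorem 4.5.** *There are absolute constants $L,M,c>0$ such that the following holds. Let $d_u\ge1$, $\sigma,\epsilon\in(0,1]$, and $H\ge28\log(1/\lambda)$. There is a family of instances with $d_x=2$ and common $d_1,\mathrm R,\mathcal F,\Pi$, each having these properties:*

1. *Assumption 2.2 holds with $(C,\rho)=(1,1/2)$, and restricted controllability holds with $\ell=c_\ell=1$.*
2. *The data is $\mu_h=\frac12\mathbb P_h^\star+\frac12\tilde\nu_h$.*
3. *$\mathcal F(\epsilon)=\mathcal F$, and $W_2(\mu_h,\bar\mu_h)\le\epsilon$ for distributions $\bar\mu_h$ common to the family.*

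*Every policy $\pi$, possibly randomized and history-dependent, satisfies on some instance of the family*

$$\mathrm{Reg}(\pi)\ge c\min\Big\{H,\ H\epsilon+\frac{H^2\epsilon^2}{\lambda\log(1/\lambda)}\Big\}.$$

*There is also a family with properties 1–3 whose models are open-loop EISS with absolute constants, and for which the lower bound is $cH\epsilon$.*

The proof is in Appendix E. By property 3, a learner given $\mathcal F(\epsilon)$ and the $\epsilon$-accurate description $\bar\mu$ of the data receives the same input on every instance. The bound therefore applies to all such learners.

By property 2, Corollary 4.3(a) applies with $(\mathcal C,W)=(2,0)$ when $\sigma\le\sigma_0$. The two results then agree up to constants in $H$, $\epsilon$, $\sigma$ and $d_u$ simultaneously. Taking $\epsilon=H^{-1/2}$ with $\lambda$ fixed also shows that the exponent $3/2$ in (8) is optimal.

> **Key Findings**
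> - Noise injection prevents exponential compounding without controllability.
> - Assuming restricted controllability does not improve the worst-case rate.
> - Open-loop stability removes the second-order term, which is otherwise unavoidable.

## 5 Discussion

The failure of pessimism on uncontrollable systems comes from retaining models that contradict the existence of a stable expert. Once those models are removed, coverage of clean and noise-injected expert rollouts gives the optimal rate.

Our results have three limitations. First, like those of A27, they are not computational: we do not give an efficient method for testing stabilizability or solving (5). Second, they use global incremental stability, which excludes experts that converge to a limit cycle. Third, optimality is established in the model-error formulation. It does not rule out better rates for a particular class $\mathcal F$, for initial states in a fixed bounded set, or for learners that extract more precise information from the raw data.

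## A Related Work

**Offline RL.** The reduction (1) is standard in analyses of pessimism (Xie et al., 2021; Uehara & Sun, 2021). Our setting and reference distributions come from A27. Their proof controls the entire closed-loop Jacobian error, which is why it needs controllability. Under our assumptions that error can remain of constant size.

**Imitation learning.** Pfrommer et al. (2022) use derivative matching to prevent compounding error. Zhang et al. (2025) analyze action chunking and noise injection. They show that behavior cloning needs no controllability, and they identify the bias caused by purely noised data. In their problem, errors enter through the action, so the learner's trajectory is automatically a trajectory of the true system. Model errors can point in any state direction, and Lemma 3.2 converts them into action perturbations.

Our lower bound borrows two ideas. Simchowitz et al. (2025) use unknown unstable dynamics that only the expert can cancel. Ross & Bagnell (2010) obtain a factor $H^2$ from rare, unrecoverable mistakes. We calibrate these mechanisms against noise-injected data to obtain the factor $\lambda\log(1/\lambda)$.

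**Stabilizability and robust control.** The closest conceptual predecessor is Shakouri et al. (2025). They characterize when noiseless data suffices to stabilize a linear time-invariant system known to be stabilizable, and their Example 4 exhibits the phenomenon in our first example. Singh et al. (2019) constrain learned nonlinear models to be stabilizable, using the control contraction metrics of Manchester & Slotine (2017). Chou et al. (2021) use such metrics to bound tracking error in terms of model error. The first step of Lemma 3.2 is a tracking argument of this kind, although its controller is never deployed.

Closing the recursion (4) is a small-gain argument in the tradition of the gap metric (Vinnicombe, 1993; Georgiou & Smith, 1997). It is also related to dual Youla identification (Hansen et al., 1989) and its nonlinear developments (Meroi et al., 2026). Those identification methods use a known stabilizing controller, whereas our learner does not know the expert.

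## B Preliminaries

**Lemma B.1 (Additive disturbances).** *Let $(\kappa,f)$ be $(C,\rho)$-EISS. Suppose $s_1=\hat s_1$ and*

$$\hat s_{h+1}=f(\hat s_h,\kappa(\hat s_h)+v_h),\qquad s_{h+1}=f(s_h,\kappa(s_h)+v_h)+\xi_h.$$

*Then $\|s_h-\hat s_h\|\le C\sum_{k<h}\rho^{h-1-k}\|\xi_k\|$.*

*Proof.* Let $s^{[k]}$ be the trajectory that receives only the disturbances $\xi_1,\dots,\xi_k$. The trajectories $s^{[k]}$ and $s^{[k-1]}$ differ by $\xi_k$ at time $k+1$ and afterwards evolve with the same inputs. Thus $\|s_h^{[k]}-s_h^{[k-1]}\|\le C\rho^{h-1-k}\|\xi_k\|$. Sum over $k<h$. □

For fixed $s_1$ and $f$, the next two sections use

$$p_h=\|\phi_h(0)\|,\qquad q_h=\big(\mathbb E_z\|\phi_h(\sigma z)\|^2\big)^{1/2}.$$

If $f\in\mathcal F(\epsilon)$, then

$$\mathbb E_{d_1}p_h^2\le\alpha^2,\qquad \mathbb E_{d_1}q_h^2\le\beta^2.\tag{9}$$

## C Extended Proofs for Section 4.2

*Proof of Theorem 4.1.* Fix $s_1$ and $f\in\mathcal F(\epsilon)$. Let $(\hat s_h,\hat a_h)$ be the rollout of the chunked expert under $f$, and put $\Delta_h=\|\hat s_h-s_h^\star\|$. Below, $t$ ranges over the starting times of chunks, and all time indices are at most $H$.

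EISS of the expert gives

$$\|\hat a_{t+i}-a_{t+i}^\star\|\le LC\rho^i\Delta_t\qquad(0\le i<m).\tag{10}$$

Compare both $\hat s$ and $s^\star$ with the trajectory of $f$ that starts at $s_t^\star$ and uses the actions $a^\star$. For the first comparison, use open-loop EISS and (10). For the second, use Lemma B.1 with $\kappa=0$. For $0\le i\le m$, this gives

$$\Delta_{t+i}\le(C\rho^i+LC^2i\rho^{i-1})\Delta_t+C\sum_{j=0}^{i-1}\rho^{i-1-j}p_{t+j}.\tag{11}$$

At $i=m$, the coefficient of $\Delta_t$ is at most $1/2$. Since $\Delta_1=0$, summing over chunks gives $\sum_t\Delta_t\le2C\sum_hp_h$. Now sum (10) and (11) over all $t$ and $i<m$:

$$\sum_h\big(\Delta_h+\|\hat a_h-a_h^\star\|\big)\le\big(2C(S+LS^2+LS)+S\big)\sum_hp_h.$$

Multiply by $L$, take expectations using (9), and apply (1) with the chunked expert as comparator. □

## D Extended Proofs for Section 4.3

Fix $s_1$ and $f\in\mathcal F$. Write $\partial_k$ for the Jacobian with respect to $u_k$, and $\|u\|_\infty=\max_k\|u_k\|$. We first show that the residual is smooth and has fading memory.

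**Lemma D.1.** *There is $K_1$ such that, for all $u,u'$ and $k\le h$,*

$$\|\partial_k\phi_h(u)\|\le K_1\rho^{h-k},\tag{12}$$

$$\sum_{k\le h}\|\partial_k\phi_h(u)-\partial_k\phi_h(u')\|\le K_1\|u-u'\|_\infty.\tag{13}$$

*Proof.* Define

$$F(s,v)=f^\star(s,\pi^\star(s)+v),\qquad E(s,v)=(f-f^\star)(s,\pi^\star(s)+v).$$

Both Jacobians are bounded by $K_0=2M(1+L)^2+2LM$ and are $K_0$-Lipschitz. Let $A_j=\partial_sF$ and $B_j=\partial_vF$, evaluated at $(s_j(u),u_j)$. Put $\Phi_{h,j}=A_{h-1}\cdots A_j$, with $\Phi_{h,h}=I$. Differentiating the EISS inequality with respect to the initial state gives $\|\Phi_{h,j}\|\le C\rho^{h-j}$.

By the chain rule,

$$\partial_h\phi_h=\partial_vE,\qquad \partial_k\phi_h=(\partial_sE)\,\Phi_{h,k+1}B_k\quad(k<h),$$

where $E$ is differentiated at $(s_h(u),u_h)$. This proves (12) for $K_1\ge K_0C/\rho$.

Next, EISS gives $\|s_j(u)-s_j(u')\|\le S\|u-u'\|_\infty$. Replacing $u$ by $u'$ therefore changes each Jacobian of $F$ or $E$ by at most $\delta=K_0(1+S)\|u-u'\|_\infty$. Use primes for quantities evaluated at $u'$, and let $n=h-1-k\ge0$. The identity

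$$\Phi_{h,k+1}-\Phi'_{h,k+1}=\sum_{j=k+1}^{h-1}\Phi_{h,j+1}(A_j-A_j')\Phi'_{j,k+1}$$

bounds the norm of its left side by $nC^2\rho^{n-1}\delta$. Hence

$$\|\partial_k\phi_h(u)-\partial_k\phi_h(u')\|\le\big(2K_0C\rho^n+K_0^2C^2n\rho^{n-1}\big)\delta.$$

Summing over $n$ and adding the term $k=h$ gives at most $(1+K_0S)^2\delta$. This proves (13). □

The next lemma bounds the input sensitivities by the error on noised data. It uses a Stein-type identity for the ball, which keeps the remainder independent of $d_u$.

**Lemma D.2.** *For all $u$ and $k\le h$,*

$$\|\partial_k\phi_h(u)\|\le\frac{q_h}{\sqrt\lambda}+K_1\Big(\max_{j\le h}\|u_j\|+\sigma\Big),\qquad p_h\le q_h+K_1\sigma^2.$$

*Proof.* Since $\phi_h$ ignores later inputs, we may take $u_j=0$ for $j>h$. Let

$$\omega(x)=\frac{d_u+2}{2}(1-\|x\|^2).$$

On the unit ball, $\omega$ is nonnegative and has mean one. It vanishes on the boundary and has gradient $-(d_u+2)x$. Integration by parts in $z_k$ therefore gives

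$$\mathbb E\big[\omega(z_k)\,(\partial_k\phi_h)(\sigma z)\big]=\frac{d_u+2}{\sigma}\,\mathbb E\big[\phi_h(\sigma z)z_k^\top\big].$$

For a unit vector $v$, we have $\mathbb E(z_k^\top v)^2=1/(d_u+2)$. By Cauchy–Schwarz, the right side has operator norm at most $q_h/\sqrt\lambda$. By (13), the left side differs from $\partial_k\phi_h(u)$ by at most $K_1(\|u\|_\infty+\sigma)$. This proves the first claim.

For the second, (13) implies

$$\Big\|\phi_h(\sigma z)-\phi_h(0)-\sigma\sum_{k\le h}\partial_k\phi_h(0)z_k\Big\|\le K_1\sigma^2.$$

Take expectations and use $\mathbb Ez_k=0$. □

We now close the recursion (4). Define the following constants, all of which depend only on $(L,M,C,\rho)$:

$$\gamma=\sqrt\rho,\qquad \Gamma=2LS,\qquad \tau=\frac{1-\gamma}{2\Gamma},\qquad \eta=\frac{\tau^2}{3K_1},$$

$$r=\frac\eta{K_1},\qquad r_0=\frac r{2\Gamma},\qquad \Lambda=2+\frac{K_1\Gamma}{1-\rho}.$$

Call step $h$ *bad* if $q_h>\eta\sqrt\lambda$, and *good* otherwise. Let $N_h$ count the bad steps up to time $h$. Put $N=N_H$ and $\bar p=\max_hp_h$.

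**Lemma D.3 (Small gain with exceptional steps).** *Suppose $f$ is stabilizable, $\sigma\le r$, and $\bar p\Lambda^N\le r_0$. Then $D\le2K_2H\bar p\Lambda^N$. If in addition $N=0$, then $D\le2K_2\sum_hp_h$.*

*Proof.* Take $u$ and $w$ from Lemma 3.2. By (4),

$$\|u_h\|\le\Gamma\max_{k<h}w_k,\qquad \sum_h\|u_h\|\le\Gamma\sum_hw_h,\tag{14}$$

where an empty maximum is zero. We prove by induction that $w_h\le2\bar p\Lambda^{N_h}$. If this holds before time $h$, then

$$\max_{k\le h}\|u_k\|\le2\Gamma\bar p\Lambda^{N_{h-1}}\le r.$$

Suppose $h$ is good. For $t\in[0,1]$, Lemma D.2 and (12) give

$$\|(\partial_k\phi_h)(tu)\|\le\min\{3\eta,K_1\rho^{h-k}\}\le\sqrt{3\eta K_1\rho^{h-k}}=\tau\gamma^{h-k}.$$

Integrating along the segment from $0$ to $u$ yields

$$w_h\le p_h+\tau\sum_{k\le h}\gamma^{h-k}\|u_k\|.\tag{15}$$

Since $\tau\Gamma/(1-\gamma)=1/2$, we obtain $w_h\le\bar p+\bar p\Lambda^{N_{h-1}}\le2\bar p\Lambda^{N_h}$.

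If $h$ is bad, (12) alone gives

$$w_h\le\bar p+(\Lambda-2)\,2\bar p\Lambda^{N_{h-1}}\le2\bar p\Lambda^{N_h}.$$

This completes the induction, and (4) proves the first claim.

If $N=0$, then (15) holds at every step. Summing it and using (14) gives $\sum_hw_h\le\sum_hp_h+\frac12\sum_hw_h$. The second claim follows from (4). □

*Proof of Theorem 4.2.* Choose $\sigma_0\le\min\{1/2,r\}$ so that $\eta\sigma_0+K_1\sigma_0^2\le r_0$ and $\sigma_0^{1/4}\le r_0$. Fix $f\in\mathcal F_{\rm st}(\epsilon)$. By (9) and Markov's inequality applied to $q_h^2$,

$$\mathbb E_{d_1}N\le\frac{H\beta^2}{\eta^2\lambda}.\tag{16}$$

If $N=0$, Lemma D.2 gives $\bar p\le\eta\sigma+K_1\sigma^2\le r_0$. Lemma D.3 then gives $D\le2K_2\sum_hp_h$. If $N\ge1$, then $D\le H\le HN$. Thus

$$|J(\pi^\star)-Q^{\pi^\star,f}|\le\mathbb ED\le2K_2H\alpha+\frac{H^2\beta^2}{\eta^2\lambda},$$

which is the evaluation bound (6).

For (7), put $n_0=\log(1/\lambda)/(8\log\Lambda)$ and split the event $N\ge1$ into three cases.

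- If $N\ge n_0$, then $D\le HN/n_0$.
- If $\bar p>\lambda^{1/4}$, then $D\le H\lambda^{-1/2}\sum_hp_h^2$.
- Otherwise, $\bar p\Lambda^N\le\lambda^{1/8}\le\sigma^{1/4}\le r_0$. Lemma D.3 gives $D\le2K_2H\lambda^{1/8}\le2K_2H\lambda^{1/8}N$.

Together with the case $N=0$, these show that for every $s_1$,

$$D\le2K_2\sum_hp_h+H\lambda^{-1/2}\sum_hp_h^2+HN\Big(\frac1{n_0}+2K_2\lambda^{1/8}\Big).$$

Take expectations using (9) and (16). The inequalities

$$\lambda^{1/8}\le\frac8{\log(1/\lambda)},\qquad \lambda^{-1/2}\le\frac2{\lambda\log(1/\lambda)}$$

give the evaluation bound (7). Both regret bounds now follow from (1) with $\mathcal G=\mathcal F_{\rm st}(\epsilon)$.

Finally, Lemma D.2 holds for every $f\in\mathcal F$. Its second claim and Minkowski's inequality give $\alpha\le\beta+K_1\sigma^2$. □

## E Extended Proofs for Section 4.4

**Setting E.1.** Write the state as $(x,y)$, where $x$ serves as a clock. Let $Y=64H^2$, and put $x^{(j)}=2^{H+3-j}Y$ for integers $j\le H$. We say the system is in *phase* $j$ when $x=x^{(j)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

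For $\theta\in[-32,32]^{H+1}$ and functions $g_0,\dots,g_H$ chosen below, define

$$G_\theta(x,y)=\sum_{j=0}^H\theta_j\,\chi\Big(\frac{x-x^{(j)}}Y\Big)g_j(y),$$

$$f_\theta((x,y),a)=\big(x/2,\ a^{(1)}+G_\theta(x,y)\big),\qquad \pi_\theta=-G_\theta\,e_1,\qquad \mathrm R=1-\min\{1,|y|\}.$$

Here $a^{(1)}$ is the first action coordinate. Let $\mathcal F=\{f_\theta\}$ and $\Pi=\{\pi_\theta\}$. Instance $\theta$ has true dynamics $f_\theta$, expert $\pi_\theta$, and data $\mu_h=\frac12\mathbb P_h^\star+\frac12\tilde\nu_h$. In every instance $y_1=0$. We use two families.

*Family I.* Take $x_1=x^{(0)}$ and $g_j\equiv\epsilon/64$.

*Family II.* Put

$$k=\Big\lceil\tfrac14\log_2(1/\lambda)\Big\rceil+4,\qquad T=\lfloor H/4\rfloor,\qquad \zeta=\min\Big\{\frac1T,\ \frac{\epsilon^2}{4096(k+1)\lambda}\Big\}.$$

For each $t=1,\dots,T$, let $x_1=x^{(1-t)}$ with probability $\zeta$, so that phase zero occurs at time $t$. With the remaining probability, let $x_1=0$. Set

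$$g_j(y)=\begin{cases}\sqrt\lambda,&j=0,\\ Y\tanh(y/Y),&1\le j\le k,\\ (1-\chi(y))\,Y\tanh(y/Y),&j>k.\end{cases}$$

Since $\lambda\le1/3$, we have $k+1\le7\log(1/\lambda)\le H/4$ and $T\ge H/8$.

**Lemma E.2.** *Both families have properties 1–3 of Theorem 4.5. The models of Family I are open-loop EISS with absolute constants.*

*Proof.* The clock values are at least $8Y$ apart, so the summands of $G_\theta$ have disjoint supports. Each $g_j$ satisfies $|g_j|\le Y$, and its first two derivatives are bounded by absolute constants. For $j>k$ in Family II, this uses $|Y\tanh(y/Y)|\le2$ on the support of $\chi'$. Each derivative in $x$ contributes a factor $1/Y$. Hence the first and second derivatives of $G_\theta$ are bounded by absolute constants.

The expert's closed loop with input $u$ is $(x,y)\mapsto(x/2,u^{(1)})$, which is $(1,1/2)$-EISS. Without inputs it keeps $y=0$, so its return is $H$.

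Along expert trajectories $\partial_xG_\theta=0$, so closed-loop Jacobians of different models differ only in their $(y,y)$ entry. The true closed-loop matrices are $A=\mathrm{diag}(1/2,0)$ and $B=e_ye_1^\top$. For $h\ge2$, the Gramians

$$\sum_{i=0}^{h-2}A^iBB^\top(A^i)^\top\quad\text{and}\quad\sum_{i=0}^{h-2}A^i(A^i)^\top$$

both have $(y,y)$ entry one. This proves property 1. Property 2 holds by definition.

Under $\mu_h$, the coordinate $y$ is either zero or $\sigma z_{h-1}^{(1)}$, independently of $x$. The state marginal therefore does not depend on the instance, and it satisfies $|y|\le1$ and $\mathbb E[y^2\mid x]\le\lambda$. We claim that

$$\|G_\theta\|_{\mu_h}\le\epsilon/2\qquad\text{for all }\theta\text{ and }h.\tag{17}$$

In Family I this holds pointwise. In Family II, only phases $0,\dots,k$ contribute, and each has probability at most $\zeta$ at time $h$. Thus $\mathbb EG_\theta^2\le32^2(k+1)\zeta\lambda\le\epsilon^2/4$.

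By (17), any two models are within $\epsilon$ in $L^2(\mu_h)$, so $\mathcal F(\epsilon)=\mathcal F$. Removing the term $-G_\theta e_1$ from the recorded action gives a distribution $\bar\mu_h$ that does not depend on $\theta$. This coupling and (17) give $W_2(\mu_h,\bar\mu_h)\le\epsilon/2$, proving property 3.

In Family I, $G_\theta$ is a Lipschitz function of the contracting clock alone, which gives open-loop EISS. □

For the rest of the proof, fix a policy and draw the $\theta_j$ independently and uniformly from $[-32,32]$. In phase $j\ge0$, the next value of $y$ is $a^{(1)}+\theta_jg_j(y)$. The variable $\theta_j$ has not affected any earlier transition. It is therefore independent of the history and the current action.

**Lemma E.3.** *In Family II, condition on phase zero occurring at time $t\le T$. With probability at least $1/2$, we have $|y_h|\ge2$ for all $h$ with $t+k<h\le H$.*

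*Proof.* Among intervals of a given length, the integral of $|v|^{-1/2}$ is largest on the one centered at zero. Hence, for $a\in\mathbb R$ and $g\ne0$,

$$\mathbb E_{\theta_j}|a+\theta_jg|^{-1/2}\le\frac2{\sqrt{32|g|}}.\tag{18}$$

Let $\mathcal E_j$ be the event that $|y_{t+i}|\ge2$ for all $i$ with $k<i<j$. This is the whole space when $j\le k+1$. For $1\le j\le H-t$, put

$$V_j=\mathbb E\big[|y_{t+j}|^{-1/2}\mathbf 1_{\mathcal E_j}\big].$$

By (18), $V_1\le\lambda^{-1/4}$.

For $j\ge1$, the event $\mathcal E_{j+1}\subseteq\mathcal E_j$ is determined before $\theta_j$ acts. On this event,

$$|g_j(y_{t+j})|=Y\tanh(|y_{t+j}|/Y)\ge\tfrac12\min\{|y_{t+j}|,Y\}.$$

Thus (18) gives $V_{j+1}\le\frac12(V_j+Y^{-1/2})$. By induction,

$$V_j\le2^{1-j}\lambda^{-1/4}+Y^{-1/2}.$$

By Markov's inequality, the probability that $j$ is the first phase after $k$ with $|y_{t+j}|<2$ is at most $\sqrt2\,V_j$. Summing over $k<j\le H-t$ bounds the failure probability by

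$$\sqrt2\big(2^{1-k}\lambda^{-1/4}+HY^{-1/2}\big)\le\sqrt2\Big(\frac18+\frac18\Big)<\frac12.\qquad\square$$

*Proof of Theorem 4.5.* In Family I, given the history and the action, $y_{h+1}$ is uniform on an interval of length $\epsilon$. So $|y_{h+1}|\ge\epsilon/4$ with probability at least $1/2$. The regret averaged over $\theta$ is therefore at least $(H-1)\epsilon/8$. With Lemma E.2, this proves the open-loop stable claim.

In Family II, the event in Lemma E.3 forces zero reward for $H-t-k\ge H/2$ steps. The regret averaged over $\theta$ is at least

$$T\zeta\cdot\frac H4\ \ge\ \min\Big\{\frac H4,\ \frac{H^2\epsilon^2}{7\cdot2^{17}\,\lambda\log(1/\lambda)}\Big\}.$$

Choose the family with the larger of these two bounds, a choice that does not depend on the policy. The larger bound is at least half their sum, and some instance has regret at least the average over $\theta$. □

**Remark E.4 (The two forms of A27's bound).** In Theorem F.9 of A27, the factor $1/\sigma$ also multiplies the transport error between $\tilde\nu_h$ and the data. The main-text display of their Theorem 4.12 omits this factor, but it cannot be dropped.

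To see this, apply Theorem 4.5 with $d_u=1$, $\sigma=\epsilon$ and $H=\lceil28\log(3/\epsilon^2)\rceil$. The regret is at least $cH$. By EISS, the data is within $O(\sqrt\epsilon)$ in $W_2$ of both the expert distribution and the noise-injected distribution of radius $\sqrt\epsilon$. At that radius, the main-text display would give regret $O(H^2\sqrt\epsilon)$, which tends to zero with $\epsilon$. This is why all our comparisons use the proved form (3).
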